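# A Repeated-Game Bellman Equation for Robust MDPs: The Weakest Statewise Condition for Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Si, Blanchet and Zhou proved that an S-rectangular robust Markov decision process satisfies the dynamic programming principle (DPP) under all nine of their information structures if the sup-inf and inf-sup Bellman equations share a solution. We replace the inf-sup equation with a new one, in which each state carries a repeated game against a fixed, hidden transition law. Its solution bounds all nine values from above and lies between the two classical solutions. This gives the DPP under a strictly weaker hypothesis, and no condition checked one state at a time can be weaker. Neither result needs convexity or compactness. We derive an explicit margin condition for the DPP and a sharp error bound that does not depend on the numbers of states and actions. When the DPP fails, the new equation gives the exact value of a history-dependent controller against a time-homogeneous adversary on a class of models that includes the standard counterexample.

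## 1 Introduction

Most algorithms for distributionally robust reinforcement learning solve a robust Bellman equation. Their output is optimal when the solution of that equation equals the max-min control value. This can fail if the controller has memory and the adversary must keep its transition kernel fixed, because the controller can then learn the kernel.

The Master Theorem of Wang, Si, Blanchet and Zhou [1] rules out this failure when the supremum and infimum in the equation can be interchanged at its solution. Two difficulties remain.

1. **The hypothesis is too strong.** Interchange says that the controller would gain nothing if it were told the kernel. An actual controller must collect noisy samples, pay for them, and return to a state to use what it learned there.
2. **The value is unknown when the hypothesis fails.** The sup-inf equation describes a controller that learns nothing, and the inf-sup equation one that knows everything. Both can be wrong at leading order.

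We address both with one Bellman equation on the original state space.

### 1.1 Results and Methodology

Let $u^*$ and $\bar u$ solve the sup-inf and inf-sup equations. We construct a contraction $T^\circ$ whose fixed point satisfies $u^*\le u^\circ\le\bar u$.

| Question | Result |
|---|---|
| When does the DPP hold? | All nine values lie between $u^*$ and $u^\circ$. Thus $u^\circ=u^*$ suffices, where [1] requires $\bar u=u^*$ (Theorem 1). |
| Can the hypothesis be weakened again? | Not by any statewise condition (Theorem 2). |
| How can it be checked? | Through a sharp, explicit bound on $T^\circ$ (Theorem 3, Corollary 3.1). |
| What if the DPP fails? | A matching lower bound shows that $u^\circ$ is exact when returns to a state cannot be influenced from other states (Theorem 4). |

Section 5.1 shows that the improvement is strict. There the ambiguity has size $\omega$, and a safe action earns a premium. Interchange requires a premium of order $\omega$, whereas our condition requires order $\omega^2$.

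The main step is a restart argument. If the controller could profit against every kernel by experimenting at one state and quitting at a good moment, it could repeat the experiment and profit without ever quitting. So the option to quit cannot turn a nonpositive max-min value into a positive one. Duality then gives, at each state, a prior under which experiments are essentially worthless however they are interrupted. The product of these priors works for the whole model, with no loss in the number of states.

### 1.2 Literature Review

The DPP is due to Iyengar [2] and Nilim and El Ghaoui [3] for SA-rectangular sets. Wiesemann, Kuhn and Rustem [4] treat convex S-rectangular sets. The closest work is [1], from which we take the framework, the lower bound by $u^*$, and the counterexample underlying Section 5.1.

Li and Shapiro [5] compare static and game formulations over a finite horizon. This corresponds to the case below in which no state is revisited. Grand-Clément, Si and Wang [6] characterize the ambiguity sets that allow dynamic programming for policy evaluation under all rewards. Wang and Si [7] show that, for average rewards and under communication assumptions, learning attains the inf-sup value. We study optimal control for one reward and one discount factor.

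Against a static adversary, the max-min value of a randomized controller is a worst-case Bayes value; see Buening et al. [8] and Li and Zhou [9]. That representation is exact, but uses distributions over entire kernels. With $k$ choices per state, these form a simplex of dimension $k^{|S|}-1$.

Our proof uses ideas from bandit theory. Stopping problems as a measure of the worth of experiments come from Gittins [10]. Bounding a family of controlled processes by separate stopping problems goes back to Whittle [11]; see also [12]. Katehakis and Veinott [13] connected indices with restarts, and forgetting the past is a familiar device for the uninformed player in repeated games [14]. Duff and Barto [15] proposed local bandit models as a heuristic for Bayesian MDPs. To our knowledge, the operator $T^\circ$, the resulting condition for the DPP, and its optimality are new.

### 1.3 Remark on Paper Organization

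Section 2 defines the model and the operator. Section 3 proves the DPP and the optimality of its hypothesis. Section 4 treats models where the DPP fails, and Section 5 gives examples.

## 2 Robust MDPs and Local Games: Construction and Definitions

### 2.1 Policies, Values and Bellman Equations

A model consists of finite sets $S$ and $A$, a reward $r:S\times A\to\mathbb R$, a discount factor $\gamma\in(0,1)$, and arbitrary nonempty sets $\mathcal Q\subset\mathcal P(A)$ and $\mathcal P_s\subset\mathcal P(S)^A$. Write $\bar{\mathcal Q}$ for the closed convex hull of $\mathcal Q$, and put $H=1/(1-\gamma)$. For a distribution $\mu$ on $S$, write $\mu u=\sum_y\mu(y)u(y)$. Let $\operatorname{sp}(u)=\max u-\min u$, and let $\mathrm{TV}$ denote half the $\ell^1$ distance.

At time $t$ the controller chooses a law in $\mathcal Q$ for $A_t$. Without seeing $A_t$, the adversary chooses $\kappa_t\in\mathcal P_{X_t}$. The next state is drawn from row $A_t$ of $\kappa_t$. SA-rectangularity is the special case in which each $\mathcal P_s$ is a product over actions.

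Each player may be history-dependent, Markov, or time-homogeneous. The corresponding classes are $\Pi_{\rm H}\supset\Pi_{\rm M}\supset\Pi_{\rm S}$ and $\mathrm K_{\rm H}\supset\mathrm K_{\rm M}\supset\mathrm K_{\rm S}$. For each of the nine pairs, set
$$
v(\mu,\Pi,\mathrm K)=\sup_{\pi\in\Pi}\inf_{\kappa\in\mathrm K}V(\mu,\pi,\kappa),\qquad
V(\mu,\pi,\kappa)=E_\mu^{\pi,\kappa}\sum_{t\ge0}\gamma^t r(X_t,A_t).
$$

Let $q_u(s,a,p)=r(s,a)+\gamma p_a u$ and $\Delta_u(s,a,p)=q_u(s,a,p)-u(s)$. Extend both to action distributions by averaging. The operators
$$
\underline Tu(s)=\sup_{d\in\mathcal Q}\inf_{p\in\mathcal P_s}q_u(s,d,p),\qquad
\overline Tu(s)=\inf_{p\in\mathcal P_s}\sup_{d\in\mathcal Q}q_u(s,d,p)
$$
are $\gamma$-contractions, with fixed points $u^*$ and $\bar u$. The **DPP holds** for $(\Pi,\mathrm K)$ if $v(\mu,\Pi,\mathrm K)=\mu u^*$ for all $\mu$. The Master Theorem of [1] states that it holds for all nine pairs if $\overline Tu^*=u^*$.

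For every $u\in\mathbb R^S$, telescoping gives
$$
V(\mu,\pi,\kappa)-\mu u=E_\mu^{\pi,\kappa}\sum_{t\ge0}\gamma^t\Delta_u(X_t,A_t,\kappa_t).\tag{2.1}
$$

### 2.2 Return Weights and the Local Game

**Definition 1.** *Return weights* are functions $h_s:S\to[0,1]$, one for each $s\in S$, such that $h_s(s)=1$ and
$$
\gamma\sup_{d\in\mathcal Q,\;p\in\mathcal P_x}\sum_a d(a)\,p_ah_s\ \le\ h_s(x)\ \le\ \gamma\qquad(x\ne s).\tag{2.2}
$$

The *universal weights*, $h_s(x)=\gamma$ for $x\ne s$, are valid in every model. The *smallest weights* solve the contractive equation obtained by making the left inequality an equality. They give the largest expected discount with which $s$ can be reached from $x$. Unless stated otherwise, the weights below are arbitrary but fixed.

In the **local game at $s$**, the adversary fixes a hidden $p\in\mathcal P_s$. In round $n=0,1,\dots$, the controller draws an action $A_n$ and observes $Y_n\sim p_{A_n}$. A *local strategy* $\sigma$ assigns an action law in $\bar{\mathcal Q}$ to each finite sequence of past actions and observations. Round $n$ has weight
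$$
D_n=\prod_{j<n}\gamma h_s(Y_j)\le\gamma^n .
$$
Define the total weight and the weighted action frequencies by
$$
Z_s^{\sigma,p}=E^{\sigma,p}\sum_nD_n\in[1,H],\qquad
\phi_s^{\sigma,p}(a)=\frac{E^{\sigma,p}\sum_nD_n\mathbf 1\{A_n=a\}}{Z_s^{\sigma,p}} .
$$
The vector $\phi_s^{\sigma,p}$ is an average of values of $\sigma$, so it belongs to $\bar{\mathcal Q}$.

**Definition 2.** The *repeated-game Bellman operator* is
$$
T^\circ u(s)=\sup_\sigma\inf_{p\in\mathcal P_s}q_u\big(s,\phi_s^{\sigma,p},p\big).
$$

The frequencies do not depend on $u$. Hence $T^\circ$ is a monotone $\gamma$-contraction, and we denote its fixed point by $u^\circ$. Constant strategies are allowed, and a linear function has the same supremum over $\mathcal Q$ and $\bar{\mathcal Q}$. Therefore
$$
\underline T\le T^\circ\le\overline T,\qquad u^*\le u^\circ\le\bar u.\tag{2.3}
$$

Letting a local strategy also depend on a private random seed does not change $T^\circ$. Indeed, the conditional law of the seed given a history does not involve $p$, because the factor $\prod_jp_{a_j}(y_j)$ cancels. Averaging over this conditional law gives a $\bar{\mathcal Q}$-valued strategy with the same law of play under every $p$. This is the usual argument for Kuhn's theorem.

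## 3 The Dynamic Programming Principle

### 3.1 The General Case

**Theorem 1.** *For every model, every $\mu$, and each of the nine pairs $(\Pi,\mathrm K)$,*
$$
\mu u^*\le v(\mu,\Pi,\mathrm K)\le\mu u^\circ .
$$
*In particular, the DPP holds for all nine pairs if*
$$
T^\circ u^*=u^*.\tag{C}
$$

By (2.3), the hypothesis of the Master Theorem implies (C).

To prove the theorem, fix $s$ and $u$ and give the controller the option to quit the local game. Let $\tau\in\{0,1,\dots,\infty\}$ be the number of rounds played. Both the action laws and the decision to quit may depend on the past and on a private seed. Put
$$
J(\sigma,\tau,p)=E^{\sigma,p}\sum_{n<\tau}D_n\Delta_u(s,A_n,p).
$$
Without quitting,
$$
J(\sigma,\infty,p)=Z_s^{\sigma,p}\big[q_u(s,\phi_s^{\sigma,p},p)-u(s)\big].\tag{3.1}
$$

For a finitely supported prior $\nu$ on $\mathcal P_s$, let
$$
W_s(\nu)=\sup_{\sigma,\tau}\sum_p\nu(p)J(\sigma,\tau,p)\ge0 .
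$$
Write $p^\nu$ for the mean of $\nu$, and $\nu^{a,y}$ for the posterior after $(a,y)$. Playing $d$ once and then continuing nearly optimally shows that
$$
W_s(\nu)\ge\sum_ad(a)\Big[\Delta_u(s,a,p^\nu)+\gamma\sum_yp^\nu_a(y)h_s(y)W_s(\nu^{a,y})\Big]\qquad(d\in\bar{\mathcal Q}).\tag{3.2}
$$
Any nonnegative function satisfying (3.2) dominates $W_s$. To see this, iterate (3.2) along the posteriors up to round $\tau\wedge n$ and let $n\to\infty$.

**Lemma 1 (Restart lemma).** *We have $T^\circ u(s)\le u(s)$ if and only if, for every $\varepsilon>0$, some finitely supported prior satisfies $W_s(\nu)\le\varepsilon$.*

*Proof.* Suppose $W_s(\nu)\le\varepsilon$. Then for each $\sigma$ some $p$ has $J(\sigma,\infty,p)\le\varepsilon$. By (3.1), $T^\circ u(s)\le u(s)+\varepsilon$. This proves one direction.

Now suppose $T^\circ u(s)\le u(s)$. We first show that
$$
\inf_{p\in\mathcal P_s}J(\sigma,\tau,p)\le0\quad\text{for all }(\sigma,\tau).\tag{3.3}
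$$
Otherwise, some pair has $J(\sigma,\tau,p)\ge c>0$ for all $p$. The event $\{\tau\ge1\}$ depends only on the seed and has positive probability. Conditioning on it can only increase $J$, so we may assume $\tau\ge1$.

Let $\hat\sigma$ run $(\sigma,\tau)$ and, whenever it would quit, discard the history and start again with a fresh seed. For each fixed $p$, with $D_\infty=0$,
$$
J(\hat\sigma,\infty,p)=J(\sigma,\tau,p)+E^{\sigma,p}[D_\tau]\,J(\hat\sigma,\infty,p).
$$
Since $0\le E^{\sigma,p}D_\tau\le\gamma$, we get $J(\hat\sigma,\infty,p)\ge c$ for every $p$. Then (3.1) gives $T^\circ u(s)\ge u(s)+c/H$, a contradiction. This proves (3.3).

The functions $J(\sigma,\tau,\cdot)$ are uniformly equicontinuous. Indeed, the laws of the first $n$ rounds under $p$ and $p'$ differ in total variation by at most $n\max_a\mathrm{TV}(p_a,p'_a)$, and later rounds contribute $O(\gamma^n)$ uniformly. The set $\mathcal P_s$ is totally bounded. So (3.3) gives a finite $F\subset\mathcal P_s$ with
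$$
\min_{p\in F}J(\sigma,\tau,p)\le\varepsilon\quad\text{for all }(\sigma,\tau).
$$
The vectors $(J(\sigma,\tau,p))_{p\in F}$ form a convex set, since the seed can select between two pairs. This set misses $(\varepsilon,\infty)^F$. A separating hyperplane has a nonnegative normal, which we normalize to a probability vector $\nu$. Then $W_s(\nu)\le\varepsilon$. ∎

*Proof of Theorem 1.* The lower bound is from [1], and we recall the argument. Choose $d_s\in\mathcal Q$ with $\inf_p\Delta_{u^*}(s,d_s,p)\ge-\varepsilon$. By (2.1), this time-homogeneous policy earns at least $\mu u^*-\varepsilon H$ against every adversary.

For the upper bound it suffices to treat $(\Pi_{\rm H},\mathrm K_{\rm S})$, which has the largest value. Take $u=u^\circ$. By Lemma 1, choose priors with $W_s(\nu_s)\le\varepsilon$. Let the adversary draw $p^{(s)}\sim\nu_s$, independently over $s$, and keep these choices forever.

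Fix $\pi\in\Pi_{\rm H}$, and let $\mathcal F_t$ be generated by $X_0,A_0,\dots,X_t$. The likelihood of a history factors over the states from which transitions were made. Thus the $p^{(s)}$ remain independent given $\mathcal F_t$. Call their posteriors $\nu_{s,t}$. At time $t$, only the posterior at $X_t$ is updated. Define
$$
\Phi_t=\sum_sh_s(X_t)\,W_s(\nu_{s,t})\ge0 .
$$
For $s=X_t$, inequality (3.2) gives
$$
E\big[\Delta_u(s,A_t,p^{(s)})+\gamma h_s(X_{t+1})W_s(\nu_{s,t+1})\mid\mathcal F_t\big]\le W_s(\nu_{s,t}).
$$
For $s\ne X_t$, the factor $W_s(\nu_{s,t})$ is unchanged and nonnegative. Moreover, (2.2) gives $\gamma E[h_s(X_{t+1})\mid\mathcal F_t]\le h_s(X_t)$. Adding over $s$,
$$
E\big[\Delta_u(X_t,A_t,p^{(X_t)})+\gamma\Phi_{t+1}\mid\mathcal F_t\big]\le\Phi_t .
$$
Multiply by $\gamma^t$ and sum. By (2.1), the prior average of $V(\mu,\pi,\kappa)-\mu u^\circ$ is at most $E\Phi_0\le|S|\varepsilon$. The infimum over $\mathrm K_{\rm S}$ is no larger. Since $\varepsilon$ and $\pi$ were arbitrary, the theorem follows. ∎

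### 3.2 No Statewise Condition Is Weaker

The hypothesis of the Master Theorem is checked at each state using only the data there and the values of $u^*$. We now formalize conditions of this kind.

Fix $\gamma$, $A$ and $\mathcal Q$. Given a model, return weights, and a vector $u$, the **profile** at $s$ consists of $r(s,\cdot)$, $\mathcal P_s$, and the values of $u$ and $h_s$ at $s$ and its possible successors. It determines $T^\circ u(s)$. A profile is **passive** if neither player affects the reward or the transition at $s$, and $\Delta_u(s,\cdot,\cdot)=0$.

**Definition 3.** A *statewise test* is any collection of profiles that contains all passive ones. It is *sound* if the DPP holds for all nine pairs in every model whose profiles, with $u=u^*$, all belong to the collection.

Interchange, convexity of $\mathcal P_s$, and SA-rectangularity are statewise tests. So is (C), which is sound by Theorem 1.

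**Theorem 2.**

1. *Suppose $T^\circ u(s)>u(s)$. Then there are a finite model, return weights, and a vector $u'$ with the same profile at $s$ and passive profiles elsewhere, such that $v(\mu,\Pi_{\rm H},\mathrm K_{\rm S})>\mu u'$ for some $\mu$.*
2. *Every model that passes a sound statewise test satisfies (C). Thus (C) is the weakest sound statewise test.*

*Proof.* (1) By (3.1), there are $\sigma$ and $c>0$ with $J(\sigma,\infty,p)\ge c$ for all $p$. We first replace $\sigma$ by a mixture of $\mathcal Q$-valued strategies.

Choose $n$ so that the rounds from $n$ onward contribute at most $c/8$ in absolute value, under any strategy. At the finitely many earlier histories, perturb $\sigma$ into $\operatorname{conv}\mathcal Q$, changing the payoff of the first $n$ rounds by at most $c/8$ for every $p$. Write each perturbed value as a finite mixture of elements of $\mathcal Q$, and draw from all these mixtures independently in advance. This gives $\mathcal Q$-valued strategies $\sigma_1,\dots,\sigma_\ell$, arbitrary from round $n$ onward, and probabilities $\mu_i$ with
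$$
\sum_i\mu_iJ(\sigma_i,\infty,p)\ge c/2\qquad(p\in\mathcal P_s).
$$

Build a model on $S\cup\{\dagger,z_1,\dots,z_\ell\}$ as follows.

- State $s$ keeps its reward and ambiguity set.
- Each $x\in S\setminus\{s\}$ pays $u(x)-h_s(x)u(s)$. It moves to $s$ with probability $h_s(x)/\gamma$, and otherwise to $\dagger$.
- State $\dagger$ is absorbing and pays $0$. Each $z_i$ pays $0$ and moves to $s$.

Extend $u$ by $u'(\dagger)=0$ and $u'(z_i)=\gamma u(s)$. Extend $h_s$ by $h_s(\dagger)=0$ and $h_s(z_i)=\gamma$, and use universal weights for all other states. The profile at $s$ is unchanged, and the others are passive.

Start at $z_i$ with probability $\mu_i$. A history-dependent controller can remember $i$ and follow $\sigma_i$ on its successive visits to $s$. The first visit has discount $\gamma$. Given a transition from $s$ to $y$, the expected further discount from that visit to the next is exactly $\gamma h_s(y)$. Hence (2.1) gives, for every $p\in\mathcal P_s$,
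$$
V-\mu u'=\gamma\sum_i\mu_iJ(\sigma_i,\infty,p)\ge\gamma c/2 .
$$

(2) Suppose a model passes the test but violates (C). By (2.3), $T^\circ u^*(s)>u^*(s)$ for some $s$. Apply part (1) with $u=u^*$. The vector $u'$ solves the sup-inf equation of the new model: at $s$ because the profile is unchanged, and elsewhere by passivity. The new model therefore passes the test and violates the DPP. So the test is not sound. ∎

Part (1) also characterizes $u^\circ$. Suppose that passing some statewise test with a vector $u$ always guarantees $v(\mu,\Pi_{\rm H},\mathrm K_{\rm S})\le\mu u$ for all $\mu$. Every vector that passes must then satisfy $T^\circ u\le u$, and hence $u\ge u^\circ$. So $u^\circ$ is the least upper bound that can be certified state by state.

### 3.3 Explicit Bounds and a Margin Condition

Let $\operatorname{Hel}(p,p')=\max_a\|\sqrt{p_a}-\sqrt{p'_a}\|_2$. Define
$$
\rho_s^2=\sup_{\bar p\in\operatorname{conv}\mathcal P_s}\ \inf_{\nu:\,p^\nu=\bar p}\ \sum_p\nu(p)\operatorname{Hel}(p,\bar p)^2,\qquad
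\beta_s=\sup_{a\in A,\;p\in\mathcal P_s}\gamma\,p_ah_s\le\gamma,
$$
where $\nu$ ranges over finitely supported priors on $\mathcal P_s$.

The number $\rho_s$ is a Hellinger version of Cassels's measure of non-convexity [16]. It vanishes for convex sets and is at most the Hellinger diameter of $\mathcal P_s$. The number $\beta_s$ bounds the discounted probability of returning to $s$. Put
$$
\mathcal E(\rho,\beta)=\min\Big\{\beta\rho,\ 7\rho^2\sqrt{\beta/(1-\beta)}\Big\}.
$$

**Theorem 3.** *Suppose $\mathcal Q$ is closed and convex. For all $u$ and $s$,*
$$
T^\circ u(s)\le\underline Tu(s)+2\operatorname{sp}(u)\,\mathcal E(\rho_s,\beta_s).\tag{3.4}
$$
*Consequently, for all nine pairs,*
$$
0\le v(\mu,\Pi,\mathrm K)-\mu u^*\le2H\operatorname{sp}(u^*)\max_s\mathcal E(\rho_s,\beta_s).\tag{3.5}
$$

Section 5.2 shows that (3.5) is sharp up to an absolute constant. The proof bounds how strongly a local strategy can respond to the hidden kernel.

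**Lemma 2.** *Let $p,\bar p\in\operatorname{conv}\mathcal P_s$, and put $\eta=\operatorname{Hel}(p,\bar p)$ and $\beta=\beta_s$. Every local strategy satisfies*
$$
\mathrm{TV}(\phi_s^{\sigma,p},\phi_s^{\sigma,\bar p})\le\min\big\{\beta,\ 7\eta\sqrt{\beta/(1-\beta)}\big\}.
$$

*Proof.* Put $b=\gamma h_s$ and $N=1/(1-\beta)$. For a local history $g$ of length $n$, let $\alpha(g)=\sqrt{D_n(g)P^{\sigma,p}(g)}$. Define $\bar\alpha$ in the same way from $\bar p$. Write $Z=\|\alpha\|_2^2$ and $\bar Z=\|\bar\alpha\|_2^2$, where the sums run over all finite histories. Then $Z-1\le\beta Z$ and $\bar Z-1\le\beta\bar Z$.

The two frequency vectors are the averages of $\sigma$ under $\alpha^2/Z$ and $\bar\alpha^2/\bar Z$. It suffices to compare these two distributions. Both give mass at least $1-\beta$ to the empty history, which proves the bound $\beta$. This also proves the second bound if $\eta^2N>1$. So assume $\eta^2N\le1$ and, by symmetry, $Z\ge\bar Z$.

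Let $f=\alpha-\bar\alpha$ and $w_a=\sqrt{p_a}-\sqrt{\bar p_a}$. Then $f(\emptyset)=0$ and
$$
f(g,a,y)=\sqrt{\sigma(a|g)b(y)}\,\Big(f(g)\sqrt{\bar p_a(y)}+\alpha(g)w_a(y)\Big).
$$
Set $k_a=1-\bar p_ab$, so that $k_a\ge1/N\ge\eta^2$. We have $\sum_y\sqrt{\bar p_a(y)}\,w_a(y)=-\|w_a\|_2^2/2$. Writing $b=1-(1-b)$ and applying Cauchy–Schwarz,
$$
\Big|\sum_yb(y)\sqrt{\bar p_a(y)}\,w_a(y)\Big|\le\tfrac12\eta^2+\eta\sqrt{k_a}\le\tfrac32\eta\sqrt{k_a}.
$$
It follows that
$$
\begin{aligned}
\sum_yb(y)\Big(f(g)\sqrt{\bar p_a(y)}+\alpha(g)w_a(y)\Big)^2
&\le(1-k_a)f(g)^2+3\eta\sqrt{k_a}\,|f(g)|\alpha(g)+\eta^2\alpha(g)^2\\
&\le\Big(1-\frac1{2N}\Big)f(g)^2+\frac{11}2\eta^2\alpha(g)^2 .
\end{aligned}
$$
Average over $a\sim\sigma(\cdot|g)$ and sum over $g$. The left side becomes $\|f\|_2^2$, so $\|f\|_2^2\le11N\eta^2Z$.

On nonempty histories, $\alpha+\bar\alpha$ has norm at most $2\sqrt{\beta Z}$. Therefore
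$$
\mathrm{TV}\Big(\frac{\alpha^2}Z,\frac{\bar\alpha^2}{\bar Z}\Big)\le\frac{\|\alpha^2-\bar\alpha^2\|_1}{Z}\le\frac{2\sqrt{\beta Z}\,\|f\|_2}{Z}\le2\sqrt{11}\,\eta\sqrt{\beta N}.
$$
Since $2\sqrt{11}<7$, the lemma follows. ∎

*Proof of Theorem 3.* The function $q_u(s,d,p)$ is affine in each of $d$ and $p$, and $\mathcal Q$ is compact and convex. Sion's minimax theorem [17] gives
$$
\underline Tu(s)=\inf_{\bar p\in\operatorname{conv}\mathcal P_s}\max_{d\in\mathcal Q}q_u(s,d,\bar p).
$$
Choose $\bar p$ within $\varepsilon$ of this infimum. Choose $\nu$ with mean $\bar p$ and $\sum_p\nu(p)\operatorname{Hel}(p,\bar p)^2\le\rho_s^2+\varepsilon$.

Put $\xi_p(a)=\gamma(p_a-\bar p_a)u$. Total variation is at most the Hellinger distance, so $\|\xi_p\|_\infty\le\operatorname{sp}(u)\operatorname{Hel}(p,\bar p)$. For any $\sigma$, writing $\phi^p=\phi_s^{\sigma,p}$,
$$
q_u(s,\phi^p,p)=q_u(s,\phi^p,\bar p)+\phi^{\bar p}\cdot\xi_p+(\phi^p-\phi^{\bar p})\cdot\xi_p .
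$$
Average over $\nu$. The first term is at most $\underline Tu(s)+\varepsilon$, and the second averages to zero. By Lemma 2 and Jensen's inequality, the third averages to at most $2\operatorname{sp}(u)\,\mathcal E(\sqrt{\rho_s^2+\varepsilon},\beta_s)$. Letting $\varepsilon\to0$ proves (3.4).

Finally, $\|u^\circ-u^*\|_\infty\le H\|T^\circ u^*-u^*\|_\infty$, so (3.5) follows from Theorem 1. ∎

Call an action *ambiguous* at $s$ if its row varies over $\mathcal P_s$. Let $A'_s$ be the set of such actions.

**Corollary 3.1.** *Let $\mathcal Q=\mathcal P(A)$. The DPP holds for all nine pairs if each state satisfies at least one of the following:*

1. *$\overline Tu^*(s)=u^*(s)$;*
2. *$\beta_s=0$;*
3. *$A'_s\neq\emptyset$ and*
$$
\sup_{d\in\mathcal P(A'_s)}\inf_{p\in\mathcal P_s}q_{u^*}(s,d,p)+2\operatorname{sp}(u^*)\,\mathcal E(\rho_s,\beta_s)\le u^*(s).
$$

*Proof.* We verify (C) at $s$. In cases 1 and 2 it follows from (2.3) and (3.4).

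In case 3, restrict the local game to $A'_s$. By (3.4), its value is at most $u^*(s)$. By Lemma 1, its stopping value $W'_s$ has infimum zero.

An unambiguous action has $\Delta_{u^*}\le0$ and leaves the posterior unchanged. Since $W'_s\ge0$, it satisfies (3.2) for these actions too, and hence for every $d\in\mathcal P(A)$. Thus $W_s\le W'_s$. Lemma 1 now gives (C) at $s$. ∎

## 4 The Optimal Value When the DPP Fails

We now bound the value from below by $u^\circ$. Define
$$
\zeta_s=\sup_{x\ne s,\;d\in\mathcal Q,\;p\in\mathcal P_x}\Big[h_s(x)-\gamma\sum_ad(a)p_ah_s\Big],\qquad
m_s=\sup_{a\in A,\;p\in\mathcal P_s}\Delta_{u^\circ}(s,a,p),
$$
with $\zeta_s=0$ if $|S|=1$. Both numbers are nonnegative. With the smallest weights, $\zeta_s=0$ means that choices at other states do not affect the expected discount until $s$ is reached.

Let $L=\{s:\underline Tu^\circ(s)<u^\circ(s)\}$. If $\mathcal Q$ is closed and convex, (3.4) shows that $L$ contains only states with non-convex ambiguity sets.

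**Theorem 4.** *Suppose $\mathcal Q$ is closed and convex. For every $\mu$,*
$$
0\le\mu u^\circ-v(\mu,\Pi_{\rm H},\mathrm K_{\rm S})\le H\sum_{s\in L}\frac{\zeta_sm_s}{1-\beta_s}.
$$
*In particular, if $\zeta_s=0$ on $L$, then $v(\mu,\Pi_{\rm H},\mathrm K_{\rm S})=\mu u^\circ$. In that case (C) is necessary and sufficient for the DPP to hold for all nine pairs.*

*Proof.* The left inequality is Theorem 1. For the right one, take $u=u^\circ$ and $\varepsilon>0$.

For $s\in L$, use (3.1) to choose $\sigma_s$ with $J(\sigma_s,\infty,p)\ge-\varepsilon H$ for all $p$. For $s\notin L$, choose $d_s\in\mathcal Q$ with $\Delta_u(s,d_s,p)\ge-\varepsilon$ for all $p$. The controller plays $d_s$ outside $L$. At $s\in L$ it applies $\sigma_s$ to the actions and transitions recorded on earlier visits to $s$. This policy is admissible because $\mathcal Q=\bar{\mathcal Q}$.

Fix $\kappa\in\mathrm K_{\rm S}$. For $s\in L$, let $J_{s,t}$ be the expected local payoff from continuing $\sigma_s$ after the history recorded before time $t$, with the current weight reset to $1$. These variables are bounded. Since $ED_n\le\beta_s^n$, they satisfy $J_{s,t}\le m_s/(1-\beta_s)$.

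If $X_t=s$, then
$$
J_{s,t}=E\big[\Delta_u(s,A_t,\kappa_t)+\gamma h_s(X_{t+1})J_{s,t+1}\mid\mathcal F_t\big].
$$
If $X_t\ne s$, then $J_{s,t+1}=J_{s,t}$ and $h_s(X_t)-\gamma E[h_s(X_{t+1})\mid\mathcal F_t]\in[0,\zeta_s]$.

Put $\Psi_t=\sum_{s\in L}h_s(X_t)J_{s,t}$ and $C=\sum_{s\in L}\zeta_sm_s/(1-\beta_s)$. The preceding facts give
$$
E\big[\Delta_u(X_t,A_t,\kappa_t)+\gamma\Psi_{t+1}\mid\mathcal F_t\big]\ge\Psi_t-C-\varepsilon .
$$
Multiply by $\gamma^t$ and sum. Since $\Psi_0\ge-|S|\varepsilon H$, identity (2.1) gives
$$
V-\mu u^\circ\ge-HC-(|S|+1)\varepsilon H .
$$
This holds for every $\kappa\in\mathrm K_{\rm S}$. Let $\varepsilon\to0$. ∎

**Corollary 4.1.** *Suppose $\mathcal Q$ is closed and convex and $r(s,a)=r(s)\in[0,1]$. Let $R_s$ be the closed convex hull of $\{p_a:a\in A,\ p\in\mathcal P_s\}$. Assume that each $R_s$ has total variation diameter at most $\omega$. Assume also that every chain with rows in the sets $R_s$ has all expected hitting times at most $t_{\rm hit}$. With the smallest weights, for every $\gamma$,*
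$$
0\le(1-\gamma)\big[\mu u^\circ-v(\mu,\Pi_{\rm H},\mathrm K_{\rm S})\big]\le|S|\,t_{\rm hit}^2\,\omega^2 .
$$

*Proof.* Let $\tau_s$ be the hitting time of $s$ under any fixed time-homogeneous pair. By (2.2), $h_s(x)\ge E_x\gamma^{\tau_s}\ge1-(1-\gamma)t_{\rm hit}$. For the smallest weights, $\zeta_s\le\omega\operatorname{sp}(h_s)$. Hence $\zeta_s/(1-\beta_s)\le\omega t_{\rm hit}$.

By Definition 2, $u^\circ=r+\gamma Pu^\circ$ for some matrix $P$ with rows in the sets $R_s$. Stopping this chain on reaching $y$ gives $u^\circ(x)\le t_{\rm hit}+u^\circ(y)$. Thus $m_s\le\omega\operatorname{sp}(u^\circ)\le\omega t_{\rm hit}$. Apply Theorem 4. ∎

In this class, the normalized errors of $u^*$ and $\bar u$ can both be of order $\omega$ in the same model (Section 5.2). The new equation also avoids priors over entire kernels.

**Proposition 1.** *Fix $k$. Suppose $\mathcal Q=\mathcal P(A)$, $|r|\le1$, and $|\mathcal P_s|\le k$ for all $s$. Given the weights, $u^\circ$ can be computed to accuracy $\varepsilon$ in a number of arithmetic operations polynomial in $|S|$, $|A|$, $H$ and $1/\varepsilon$.*

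*Proof.* By approximate value iteration, it suffices to approximate $T^\circ u(s)$ for $\|u\|_\infty=O(H)$. For $|\lambda|=O(H)$, let
$$
F(\lambda)=\sup_\sigma\min_pE^{\sigma,p}\sum_nD_n\big(q_u(s,A_n,p)-\lambda\big).
$$
Since $1\le Z_s^{\sigma,p}\le H$,
$$
|T^\circ u(s)-\lambda|\le|F(\lambda)|\le H\,|T^\circ u(s)-\lambda| .
$$
It therefore suffices to approximate $F$ on a grid of polynomial size and minimize its absolute value.

By the separation argument of Lemma 1, $F(\lambda)=\min_\nu U(\nu)$, where $U$ is the Bayes value without quitting. This function is the fixed point of a $\gamma$-contraction on functions over a simplex of dimension at most $k-1$. It is $O(H^2)$-Lipschitz in $\ell^1$, being a supremum of linear functions with coefficients $O(H^2)$. Rounding posteriors to a $\delta$-net thus changes the fixed point by $O(H^3\delta)$. The net has $O(\delta^{-k})$ points, so value iteration on it takes polynomial time. ∎

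## 5 Examples

Throughout this section, $\mathcal Q=\mathcal P(A)$ and we use the smallest weights.

### 5.1 The DPP Without Interchange

Take states $I,G,B$ with rewards $0,1,-1$. States $G$ and $B$ return to $I$. At $I$ the actions are $a=\pm1$, and the adversary chooses $\theta=\pm1$. For a parameter $\omega\in(0,1]$,
$$
p_a^\theta(G)=\frac{1+a\theta\omega}2,\qquad p_a^\theta(B)=\frac{1-a\theta\omega}2 .
$$
Here $u^*(I)=0$, $\bar u(I)=\gamma\omega/(1-\gamma^2)$, $\beta_I=\gamma^2$, and $\rho_I^2\le2(1-\sqrt{1-\omega^2})\le2\omega^2$. Also $L\subset\{I\}$ and $\zeta_I=0$. By Theorem 4, $u^\circ$ is the exact value for $(\Pi_{\rm H},\mathrm K_{\rm S})$.

The case $\omega=1$ is a counterexample of [1]. The first round then reveals $\theta$, so the best guaranteed weighted mean of $a\theta$ is $\gamma^2$. This gives $u^\circ(I)=\gamma^3/(1-\gamma^2)$, the value of the learning policy exhibited there.

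Now add a safe action at $I$. It pays $c\in(0,1]$ and leads to $G$ or $B$ with equal probability. Then $u^*(I)=c/(1-\gamma^2)$, $\operatorname{sp}(u^*)=2$, and
$$
\Delta_{u^*}(I,a,p^\theta)=\gamma a\theta\omega-c\qquad(a=\pm1).
$$
The Master Theorem applies exactly when $c\ge\gamma\omega$. Corollary 3.1 gives the DPP for all nine pairs as soon as
$$
c\ge\frac{56\,\gamma\,\omega^2}{\sqrt{1-\gamma^2}} .
$$
For fixed $\gamma$, this covers a fraction $1-O(\omega)$ of the interval $0<c<\gamma\omega$ on which interchange fails.

### 5.2 Sharpness of the Error Bound

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in[1/2,1)$, $\beta\in(0,\gamma^2]$ and $\omega\in(0,1]$. There is a two-action model with $\operatorname{sp}(u^*)=2$ in which every ambiguous state has $\beta_s=\beta$ and $\omega/2\le\rho_s\le2\omega$, and, for some $\mu$,*
$$
v(\mu,\Pi_{\rm H},\mathrm K_{\rm S})-\mu u^*\ge c_0H\,\mathcal E(\omega,\beta).
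$$

*Proof.* Put $\lambda=\beta/\gamma^2$ and $\eta=\min\{1,\omega/\sqrt\lambda\}\ge\omega$. Take decision states $s_1,\dots,s_\ell$ and an absorbing state $s_{\ell+1}$, all with reward zero.

At $s_i$, given $a,\theta\in\{\pm1\}$, the next state is one of four outcome states, indexed by $z=\pm1$:

- $(i,\text{stay},z)$ has probability $\lambda(1+za\theta\eta)/2$ and leads back to $s_i$;
- $(i,\text{leave},z)$ has probability $(1-\lambda)(1+za\theta\omega)/2$ and leads to $s_{i+1}$.

Each outcome state pays $z$. Then $u^*(s_i)=0$, $\operatorname{sp}(u^*)=2$ and $\beta_{s_i}=\beta$. The squared Hellinger diameter is at most $2\lambda\eta^2+2\omega^2\le4\omega^2$. Both kernels have squared distance at least $\omega^2/4$ from their midpoint, because $2-\sqrt{1+x}-\sqrt{1-x}\ge x^2/4$. This gives the bounds on $\rho_s$. Moreover,
$$
\Delta_{u^*}(s_i,a,p^\theta)=\gamma a\theta\big(\lambda\eta+(1-\lambda)\omega\big).
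$$

After $n\ge1$ stays at $s_i$, the controller has seen $n$ independent signs $za$ with mean $\theta\eta$. Let $\Sigma_n$ be their sum. It draws its next action with mean $\sin(t\Sigma_n)$, where $t=\frac12\min\{n^{-1/2},(n\eta)^{-1}\}$. On the first visit it acts uniformly.

We have $E[a\theta]=\operatorname{Im}(\cos t+i\eta\sin t)^n$. This power has modulus at least $\cos^nt\ge7/8$. Its argument $n\arctan(\eta\tan t)$ lies in $[n\eta t,2n\eta t]\subset[0,1]$. Since $\sin x\ge5x/6$ on $[0,1]$,
$$
E[a\theta]\ge\tfrac13\min\{1,\eta\sqrt n\}.
$$

The probability of staying does not depend on either player. Relative to the first visit to $s_i$, visit $n+1$ has expected discount $\beta^n$. The first visit to $s_{i+1}$ has expected discount $\chi=(\gamma^2-\beta)/(1-\beta)$. Starting at $s_1$, identity (2.1) bounds the gap from below by
$$
(1-\chi^\ell)\,\frac{\gamma\omega}{3(1-\gamma^2)}\,(1-\beta)\sum_{n\ge1}\beta^n\min\{1,\eta\sqrt n\}.
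$$
Choose $\ell$ with $\chi^\ell\le1/2$, and keep only the terms with $n\ge k=\lfloor1/(1-\beta)\rfloor$. We have $\beta^k\ge\beta/e$ and $k\ge1/(2(1-\beta))$. The gap is therefore at least
$$
\frac{\gamma\omega}{6e(1-\gamma^2)}\min\Big\{\beta,\ \gamma\omega\sqrt{\frac{\beta}{2(1-\beta)}}\Big\},
$$
which proves the claim. ∎

When $\beta=\gamma^2$, the reachable part of this model is the two-action model of Section 5.1. Take $1-\gamma=C\omega^2$ with a large fixed $C$, and let $\omega\to0$. Proposition 2 shows that the value at $I$ exceeds $u^*(I)$ by order $\omega H$. By (3.5) the value is at most $56\,\omega H/\sqrt C$, whereas $\bar u(I)\ge\omega H/3$. Both classical equations thus have normalized error of order $\omega$, while $u^\circ$ is exact. After rescaling the rewards, these models satisfy the hypotheses of Corollary 4.1 with $t_{\rm hit}=8$.

## 6 Concluding Remarks

Condition (C) replaces interchange in the Master Theorem, and no statewise condition can improve on it. We have also proved it necessary within the exact class of Theorem 4. We do not claim that it is necessary in every individual model. By Theorem 2, any weaker sufficient condition must use more about the interaction between states than the return weights record, such as the reward given up in order to return to a state.
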